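\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\begin{center}
{\Large Dimension-free concentration of $p$-norms and of convex functions with doubling slopes for independent $p$-sub-exponential coordinates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $p\ge2$ and let $X$ have independent coordinates with $\psi_p$-norms at most $K$. We strengthen Zajkowski's theorem on the concentration of $|X|_p$ in two ways. First, if the average $p$-th moment of the coordinates is at least $K^p/\rho$, then the supremum of $\||X|_p-\||X|_p\|_{L^p}\|_{\psi_p}^p/K^p$ over all dimensions and laws equals $\gamma_p(\ln\rho+\ln\ln(e\rho))$ up to a universal additive constant. Here $\gamma_p\in[1,3]$ is defined by the Poisson distribution. Second, suppose that the coordinates are centered and $\|X_i\|_{\psi_p}\le\kappa\|X_i\|_{L^p}$. Let $f$ be convex and $1$-Lipschitz for the $p$-norm, with coordinate slopes that satisfy a doubling condition with constant $2^q$. Then $\|f(X)-\E f(X)\|_{\psi_p}\le CK(q\ln(2q\kappa))^{1/p}$, and this order is optimal for $q\ge p$ and $\kappa\ge16$. The result covers unconditional norms that are $q$-concave with constant one, and Schatten $q$-norms of matrix series for $2\le q<\infty$.
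\end{abstract}

{\it 2020 Mathematics Subject Classification: 60E15, 46E30, 46B09}.

{\it Key words: Concentration inequalities, Orlicz norms, Convex order, Convex concentration, $q$-concave norms, Schatten norms.}

\section{Introduction and results}

The Euclidean norm of a vector with independent, normalized sub-Gaussian coordinates fluctuates on a scale that does not grow with the dimension; see Vershynin \cite[Th.3.1.1]{Ver}. For bounded coordinates, Talagrand \cite{Tal} proved that all convex Lipschitz functions behave in this way. For unbounded coordinates this is false in general. The laws for which it remains true were characterized in \cite{GRSST}, and Huang and Tikhomirov \cite{HT} showed that in the whole sub-Gaussian class a factor $\sqrt{\ln n}$ is lost. Two questions arise: what is the best dimension-free constant for the classical norms, and which other functions concentrate as they do?

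For $p\ge1$ and $x\in\R^n$ we write $|x|_p=(\sum_i|x_i|^p)^{1/p}$. A random variable $\xi$ is {\it $p$-sub-exponential} if
$$
\|\xi\|_{\psi_p}:=\inf\{K>0:\ \E\exp(|\xi/K|^p)\le2\}<\infty .
$$
Note that $\|\xi\|_{L^p}\le\|\xi\|_{\psi_p}$. All exponents $p,q,r$ are finite, and $C$ denotes universal constants.

Our starting point is the theorem of Zajkowski \cite[Th.1.4]{Zaj}. If $p\ge2$ and the coordinates of $X=(X_1,\dots,X_n)$ are independent, have equal absolute $p$-th moments and satisfy $\|X_i\|_{\psi_p}\le K$, then
\begin{equation}\label{zaj}
\big\||X|_p-\||X|_p\|_{L^p}\big\|_{\psi_p}\le CK\rho^{1-1/p},\qquad \rho=K^p/\E|X_1|^p .
\end{equation}
For $p=2$, Jeong, Li, Plan and Y{\i}lmaz \cite{JLPY} replaced the right-hand side by $CK\sqrt{\ln\rho}$ and showed that this order is optimal. Shen and Lv \cite{SL} refined the corresponding tail bound. Estimates for $p$-norms were also given by Sheu and Wang \cite{SW} for sub-Gaussian coordinates, and by Houdr\'e, Marchal and Reynaud-Bouret \cite{HMR} for infinitely divisible ones.

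We first determine the best factor in (\ref{zaj}), without assuming equal moments. For $\rho\ge1/\ln2$ let $A_p(\rho)$ be the smallest number such that
$$
\big\||X|_p-\||X|_p\|_{L^p}\big\|_{\psi_p}\le A_p(\rho)K
$$
for all $n$, all $K>0$ and all $X\in\R^n$ with independent coordinates satisfying
$$
\max_i\|X_i\|_{\psi_p}\le K,\qquad \frac1n\sum_{i=1}^n\E|X_i|^p\ge\frac{K^p}{\rho}.
$$
(By Jensen's inequality there are no such vectors for smaller $\rho$.) Let $N_\lambda$ be a Poisson variable with mean $\lambda$, and put
$$
\gamma_p=\sup_{\lambda>0}\big\|N_\lambda^{1/p}-\lambda^{1/p}\big\|_{\psi_p}^p,\qquad \ell(\rho)=\ln(e\rho)+\ln\ln(e\rho).
$$

\begin{thm}\label{best}
For all $p\ge2$ and $\rho\ge1/\ln2$ we have $1\le\gamma_p\le3$ and
$$
\big|A_p(\rho)^p-\gamma_p\,\ell(\rho)\big|\le60 .
$$
The lower estimate holds already for identically distributed coordinates.
\end{thm}

\begin{rem}
For equal moments, an upper bound of order $(\ln\rho)^{1/p}$ can be obtained by inserting the Bernstein inequality of \cite[Th.1.3]{JLPY} into the proof of (\ref{zaj}). Theorem \ref{best} gives in addition, also for $p=2$, the exact leading coefficient, the second term and a remainder bounded uniformly in $p$ and $\rho$.
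\end{rem}

The results on $p$-norms quoted above rest on the fact that $|X|_p^p$ is a sum of independent variables. Our main theorem needs no such structure. For a convex function $f:\R^n\to\R$, let $S_i(x,t)$ be the Lipschitz constant on $[-t,t]$ of the section
$$
s\mapsto f(x_1,\dots,x_{i-1},s,x_{i+1},\dots,x_n).
$$
We call $f$ {\it $q$-doubling} if
$$
S_i(x,2t)\le2^qS_i(x,t)\qquad\text{for all } x\in\R^n,\ t>0,\ i\le n .
$$
We call $f$ {\it unconditional} if it is invariant under changes of signs of the coordinates. Its Lipschitz constant with respect to $|\cdot|_r$ is denoted by $\Lip_r(f)$.

\begin{pro}\label{classes}
{\rm (a)} Let $q\ge1$. An unconditional norm that is $q$-concave with constant one, that is,
$$
\|x\|^q+\|y\|^q\le\big\|\big((|x_i|^q+|y_i|^q)^{1/q}\big)_{i}\big\|^q\qquad(x,y\in\R^n),
$$
is $q$-doubling.

{\rm (b)} Let $q\ge2$, let $B_0,\dots,B_n$ be complex matrices of the same size, and let $\|\cdot\|_{\mathcal S_q}$ be the Schatten norm. Then $x\mapsto\|B_0+\sum_ix_iB_i\|_{\mathcal S_q}$ is $4q$-doubling.
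\end{pro}

\begin{exa}
Part (a) applies to weighted $s$-norms with $1\le s\le q$, and to mixed norms built from them by any number of iterations. It also applies to the Luxemburg norm of every Young function $M$ for which $M(t^{1/q})$ is concave.
\end{exa}

\begin{thm}\label{main}
Let $p,q,\kappa\ge1$, and let $X\in\R^n$ have independent coordinates with
$$
\|X_i\|_{\psi_p}\le K,\qquad\|X_i\|_{\psi_p}\le\kappa\|X_i\|_{L^p}\qquad(i\le n).
$$
Let $f$ be convex, Lipschitz and $q$-doubling. Assume that $\E X=0$ or that $f$ is unconditional. Put $\Lambda=(q\ln(2q\kappa))^{1/p}$. Then for all $r\ge2$ and $u>0$
\begin{equation}\label{tail}
\Prob\Big(|f(X)-\E f(X)|>CK\big(\Lambda\Lip_r(f)u^{1/r}+\Lip_p(f)u^{1/p}\big)\Big)\le2e^{-u}.
\end{equation}
In particular, for $p\ge2$,
\begin{equation}\label{psi}
\|f(X)-\E f(X)\|_{\psi_p}\le CK\big(q\ln(2q\kappa)\big)^{1/p}\Lip_p(f).
\end{equation}
\end{thm}

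For $q\ge p$ and $\kappa\ge16$, the factor in (\ref{psi}) is optimal in all three parameters at once.

\begin{pro}\label{sharp}
Let $2\le p\le q$ and $\kappa\ge16$. There are $n$ and symmetric i.i.d.\ variables $X_1,\dots,X_n$ that satisfy the assumptions of Theorem \ref{main} with $K=1$ and for which
$$
\big\||X|_q-\E|X|_q\big\|_{\psi_p}\ge\frac1{16}\big(q\ln(2q\kappa)\big)^{1/p}.
$$
\end{pro}

\begin{rem}
If $f\ge0$, then $|\|f(X)\|_{L^p}-\E f(X)|\le\|f(X)-\E f(X)\|_{L^p}$, so in (\ref{psi}) the mean may be replaced by $\|f(X)\|_{L^p}$. Thus the single case $f=|\cdot|_p$, $q=p$ already implies (\ref{zaj}).

For general convex Lipschitz functions and $1\le p\le2$, the known bounds contain a power of $\ln n$ \cite{HT} or the norm $\|\max_i|X_i|\|_{\psi_p}$ \cite{KZ,Sam}. For doubling functions, (\ref{tail}) with $r=2$ replaces these by a quantity independent of $n$. No regularity of the laws is required: they may be unbounded and have arbitrarily long gaps in their supports.
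\end{rem}

The proof of Theorem \ref{main} uses Marton's coupling \cite{Mar} for the upper tail and Maurey's infimum convolution \cite{Mau} for the lower tail; see \cite{GRST} for the general theory of such barycentric arguments. The steps that remove the dimension are Lemmas \ref{bary} and \ref{grad}. Our lower bounds use two-point laws, as do those of \cite{JLPY,HT}. Section \ref{sec2} collects auxiliary estimates, and Section \ref{sec3} contains the proofs of the results.

\section{Estimates for $p$-sub-exponential random variables}\label{sec2}

We begin with the tools for Theorem \ref{best}, so let $p\ge2$. For $s,m\ge0$ and an integrable random variable $U\ge0$ put
$$
D(s,m)=|s^{1/p}-m^{1/p}|^p,\qquad
\Delta(U)=\|D(U,\E U)\|_{\psi_1}=\big\|U^{1/p}-(\E U)^{1/p}\big\|_{\psi_p}^p .
$$
Since $t\mapsto t^{2/p}$ is subadditive,
\begin{equation}\label{hell}
D(s,m)\le(\sqrt s-\sqrt m)^2\le\min\{|s-m|,(s-m)^2/m\}\qquad(m>0).
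\end{equation}
Integration of the tail shows that, for $W\ge0$,
\begin{equation}\label{three}
\Prob(W>u)\le2e^{-u/t}\ \text{ for all }u>0\quad\Longrightarrow\quad\|W\|_{\psi_1}\le3t .
\end{equation}
Throughout, $\Psi(h)=h\ln h-h+1\ge0$.

\begin{lem}\label{delta}
For $t\ge0$ and arbitrarily dependent $U,V\ge0$ we have $\Delta(tU)=t\Delta(U)$ and $\Delta(U+V)\le\Delta(U)+\Delta(V)$. If $U$ is smaller than $V$ in the convex order, then $\Delta(U)\le\Delta(V)$. Moreover,
$$
\gamma_p=\sup_{\lambda\ge1/4}\Delta(N_\lambda)\in[1,3].
$$
\end{lem}

\begin{proof}
The derivative of $D(s,1)$ is $\operatorname{sgn}(s-1)|1-s^{-1/p}|^{p-1}$, which increases in $s$. Hence $D(s,m)=mD(s/m,1)$ is jointly convex and positively homogeneous, and therefore subadditive. This gives the first three assertions.

We have $\Psi(h)\ge(\sqrt h-1)^2$, because $\ln\sqrt h\ge1-1/\sqrt h$. The Chernoff exponent of $N_\lambda$ at $s$ is $\lambda\Psi(s/\lambda)$. So (\ref{hell}) yields $\Prob(D(N_\lambda,\lambda)>u)\le2e^{-u}$, and $\gamma_p\le3$ by (\ref{three}). The event $N_\lambda=0$ alone gives $\Delta(N_\lambda)\ge\lambda/(\lambda+\ln2)$, so the supremum over $\lambda\ge1/4$ is at least $1$. For $\lambda<1/4$ we have $\E e^{D(N_\lambda,\lambda)}\le\E e^{N_\lambda+\lambda}=e^{e\lambda}<2$, so $\Delta(N_\lambda)\le1$.
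\end{proof}

The next lemma shows that a truncation costs only an additive constant. The idea is to attach a fraction $1/b$ of the truncated sum to the remainder.

\begin{lem}\label{trunc}
Let $b\ge1$, and let $Y_1,\dots,Y_n\ge0$ be independent and integrable, with
\begin{equation}\label{cond}
\sum_i\E\big[e^{Y_i-b};\,Y_i>b\big]\le\frac1b\sum_i\E Y_i .
\end{equation}
Then $\Delta(\sum_iY_i)\le\Delta(\sum_i\min\{Y_i,b\})+48$.
\end{lem}

\begin{proof}
Put $Z_i=\min\{Y_i,b\}/b+(Y_i-b)_+$, $Z=\sum_iZ_i$ and $m=\E Z$. We may assume $m>0$. Since $Y_i=(1-1/b)\min\{Y_i,b\}+Z_i$, by Lemma \ref{delta} it suffices to show that $\Delta(Z)\le48$.

If $Y_i\le b$, then $Z_i\le1$ and $Z_i^2e^{Z_i/2}\le2Z_i$. Otherwise $Z_i=1+Y_i-b$ and $Z_i^2e^{Z_i/2}\le16e^{Z_i-2}\le6e^{Y_i-b}$. As $Z_i\ge Y_i/b$, condition (\ref{cond}) gives $\sum_i\E Z_i^2e^{Z_i/2}\le8m$. Hence, for $|\theta|\le1/2$,
$$
\ln\E e^{\theta(Z-m)}\le\sum_i\E(e^{\theta Z_i}-1-\theta Z_i)\le4m\theta^2 .
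$$
Chernoff's bound with $|\theta|=\frac18\min\{v/m,1\}$ gives
$$
\Prob(|Z-m|\ge v)\le2\exp\big(-\min\{v^2/m,v\}/16\big).
$$
By (\ref{hell}), $\Prob(D(Z,m)>u)\le2e^{-u/16}$, and (\ref{three}) completes the proof.
\end{proof}

We turn to the tools for Theorem \ref{main}. Fix $p,q,\kappa\ge1$. Call $\xi$ {\it normalized} if
$$
\E\xi=0,\qquad\E e^{|\xi|^p}\le2,\qquad\E|\xi|^p\ge\kappa^{-p}.
$$
Define
$$
\eta=\kappa^{-4p}/256,\qquad R=\big(512\,pq\ln(2q\kappa)\big)^{1/p},
$$
and note that $1\le R\le C\Lambda$.

\begin{lem}\label{scales}
If $\xi$ is normalized, then
\begin{equation}\label{far}
\E\big[\xi^2(4|\xi|/\eta)^{2q}e^{|\xi|^p/4};\,|\xi|>R\big]\le\eta^2/8,
\end{equation}
\begin{equation}\label{near}
\Prob(2\eta\le\xi\le R)\ge\eta,\qquad\Prob(-R\le\xi\le-2\eta)\ge\eta .
\end{equation}
\end{lem}

\begin{proof}
Let $s\ge R$. From $\ln s\le\ln s^p\le\ln(64q)+s^p/(64q)$ we get
$$
4q\ln(4s/\eta)\le s^p/16+64pq\ln(2q\kappa)\le s^p/4 .
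$$
Thus $s^2(4s/\eta)^{2q}\le(\eta^2/16)(4s/\eta)^{4q}\le(\eta^2/16)e^{s^p/4}$, which gives (\ref{far}).

Both $\xi^2$ and $|\xi|^{2p-1}$ are at most $\max\{1,|\xi|^{2p}\}\le e^{|\xi|^p}$. The Cauchy--Schwarz inequality gives $\kappa^{-2p}\le\E|\xi|\,\E|\xi|^{2p-1}\le2\E|\xi|$. As $\xi$ is centered, $\E\xi_+=\E\xi_-\ge m:=\kappa^{-2p}/4$. By the Cauchy--Schwarz inequality again,
$$
m\le m/2+\big(2\Prob(\pm\xi\ge m/2)\big)^{1/2},
$$
so $\Prob(\pm\xi\ge m/2)\ge m^2/8=2\eta$. Finally, $m/2\ge2\eta$, and $\Prob(|\xi|>R)\le\eta$ by (\ref{far}).
\end{proof}

The following lemma locates the mass that is moved by a convex or log-concave change of density. Inside expectations, $h$ stands for $h(\xi)$.

\begin{lem}\label{bary}
Let $\xi$ be normalized, and let $h:\R\to(0,\infty)$ satisfy $\E h=1$ and $H:=\E h\ln h<\infty$. Put $\delta=\E(h-1)_+=\E(1-h)_+$.

{\rm (i)} We have $\E(1-h)_+^2\le2H$ and $\E h(1-1/h)_+^2\le2H$.

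{\rm (ii)} If $h$ is convex, then $\E|\xi|(1-h)_+\le2R\delta$.

{\rm (iii)} If $\ln h$ is concave and $\delta>0$, then $\E|\xi|(h-1)_+\le\delta\big(2R+(8H/\delta)^{1/p}\big)$.
\end{lem}

\begin{proof}
(i) We have $H=\E\Psi(h)$, and Taylor's formula gives $\Psi(h)\ge(h-1)^2/(2\max\{1,h\})$.

(ii) The function $k=1-h$ is concave, and $k(0)\ge0$ by Jensen's inequality. For $2\eta\le y\le R<x$ we therefore have $k_+(y)\ge(2\eta/x)k_+(x)$. Integrating in $y$ and using (\ref{near}), we get $k_+(x)\le\delta|x|/(2\eta^2)$. The same bound holds for $x<-R$. By (\ref{far}), the event $|\xi|>R$ contributes at most $\delta$ to $\E|\xi|k_+$. Its complement contributes at most $R\delta$.

(iii) We claim that
\begin{equation}\label{claim}
\min\{1,\ln h(x)\}\le8\delta|x|/\eta^2\qquad(|x|>R).
\end{equation}
This is clear if $\delta>\eta/4$. Otherwise, by $\E|h-1|=2\delta$ and (\ref{near}), there are $x_+\in[2\eta,R]$ and $x_-\in[-R,-2\eta]$ with $|h(x_\pm)-1|\le2\delta/\eta\le1/2$. Then $|\ln h(x_\pm)|\le4\delta/\eta$, and the chord of $\ln h$ over $[x_-,x_+]$ has slope at most $2\delta/\eta^2$ in absolute value. Outside this interval $\ln h$ lies below the extended chord, which proves (\ref{claim}).

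We split $\E|\xi|(h-1)_+$ into three parts. The event $|\xi|\le R$ contributes at most $R\delta$. If $|x|>R$ and $0<\ln h(x)\le|x|^p/4$, then
$$
h(x)-1\le h(x)\min\{1,\ln h(x)\}\le8\delta\eta^{-2}|x|e^{|x|^p/4},
$$
so by (\ref{far}) these points contribute at most $\delta$. At the remaining points with $h(x)>1$ we have $|x|^p<4\ln h(x)$. For $h\ge1$, the inequality $\ln h\ge2(h-1)/(h+1)$ is equivalent to $(h-1)\ln h\le2\Psi(h)$. By H\"older's inequality, the remaining points thus contribute at most
$$
\delta^{1-1/p}\big(4\E(h-1)_+\ln h\big)^{1/p}\le\delta^{1-1/p}(8H)^{1/p}.\qedhere
$$
\end{proof}

For $x,y\in\R$ define the cost
$$
c(x,y)=\min\big\{s^2/4+|t|^p/16:\ x-y=s(|x|+2R)+t,\ |s|\le1,\ t\in\R\big\}.
$$
It is continuous, nonnegative, convex in $y$, and zero for $x=y$. For $F:\R^n\to\R$ put
$$
QF(x)=\inf_{y\in\R^n}\Big\{F(y)+\sum_ic(x_i,y_i)\Big\}.
$$

\begin{pro}\label{infconv}
Let $X$ have independent normalized coordinates, and let $F$ be convex, Lipschitz and bounded below. Then $\ln\E e^{-F(X)}\le-\E QF(X)$.
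\end{pro}

\begin{proof}
The function $QF$ is upper semicontinuous and $\inf F\le QF\le F$, so $QF(X)$ is integrable.

Let $n=1$ and $h=e^{-F}/\E e^{-F(X)}$. This function is bounded and log-concave, and we use the notation of Lemma \ref{bary}. If $\delta=0$, then $F(X)$ is almost surely constant and the assertion is clear. Otherwise let $\beta=\E X(h-1)_+/\delta$. By Lemma \ref{bary}(iii), we can write $\beta=\beta'+\beta''$ with $|\beta'|\le2R$ and $\delta|\beta''|^p\le8H$. Put
$$
\alpha(x)=(1-h(x))_+,\qquad T(x)=(1-\alpha(x))x+\alpha(x)\beta .
$$
Convexity of $F$, used twice, gives
$$
\E F(T(X))\le\E\min\{1,h\}F(X)+\delta F(\beta)\le\E hF(X)=-\ln\E e^{-F(X)}-H .
$$
In the definition of $c(x,T(x))$ take $s=\alpha(x)(x-\beta')/(|x|+2R)$ and $t=-\alpha(x)\beta''$. Since $|s|\le\alpha\le1$ and $\E\alpha^p\le\delta$, Lemma \ref{bary}(i) gives
$$
\E c(X,T(X))\le\E\alpha^2/4+\delta|\beta''|^p/16\le H .
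$$
Adding the two estimates proves the case $n=1$.

The induction step is Maurey's \cite{Mau}. Write $X=(X',X_n)$ and, for $y\in\R$, let $G(y)=\E\,Q[F(\cdot,y)](X')$. The function $G$ is Lipschitz and bounded below. It is convex, because a partial infimum of a jointly convex function is convex. Exchanging an infimum and an expectation gives $QG(x_n)\ge\E QF(X',x_n)$. By the induction hypothesis and the case $n=1$,
$$
\ln\E e^{-F(X)}\le\ln\E e^{-G(X_n)}\le-\E QG(X_n)\le-\E QF(X).\qedhere
$$
\end{proof}

\section{Proofs of the results}\label{sec3}

\begin{proof}[Proof of Theorem \ref{best}]
The bounds on $\gamma_p$ are in Lemma \ref{delta}. By homogeneity let $K=1$. Write $w=\ln(e\rho)\ge1$ and $\ell=\ell(\rho)=w+\ln w$, so that $e^\ell=e\rho w$. The quantity to be estimated is $\Delta(|X|_p^p)$.

{\it Upper estimate.} Let $Y_i=|X_i|^p$ and $b=\ell+1$. Then $b\le2w$ and $e^b=e^2\rho w\ge2\rho b$. Hence
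$$
\sum_i\E e^{Y_i-b}\le2ne^{-b}\le\frac n{\rho b}\le\frac1b\sum_i\E Y_i ,
$$
and Lemma \ref{trunc} applies.

We now use classical facts on the convex order; see \cite[Ch.3]{SS}. A variable with values in $[0,1]$ is dominated by the Bernoulli variable with the same mean. That variable is in turn dominated by the Poisson variable with the same mean. The order is also preserved by independent sums. Thus $\sum_i\min\{Y_i,b\}$ is dominated by $bN_\lambda$ for some $\lambda>0$, and Lemmas \ref{delta} and \ref{trunc} give
$$
\Delta(|X|_p^p)\le b\gamma_p+48\le\gamma_p\ell+51 .
$$

{\it Lower estimate.} We may assume $\ell\ge8$, since otherwise $\gamma_p\ell-60<0$. Let $b=\ell-4$, so that $b\ge\max\{4,w/2\}$. Fix $\lambda\ge1/4$, and put $n=\lceil\lambda e^b\rceil$ and $\varepsilon=\lambda/n$. Then $e^{-b}/2\le\varepsilon\le e^{-b}$. Let $Y_1,\dots,Y_n$ be independent copies of $bN_\varepsilon$, and let $X_i=\min\{Y_i,b\}^{1/p}$. The vector $X$ is admissible in the definition of $A_p(\rho)$, because
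$$
\E e^{X_i^p}\le1+\varepsilon e^b\le2,\qquad
\E X_i^p=b(1-e^{-\varepsilon})\ge\frac{be^{-b}}4\ge\frac{e^3}{8\rho}\ge\frac1\rho .
$$
Condition (\ref{cond}) also holds:
$$
\E\big[e^{Y_i-b};Y_i>b\big]\le\sum_{k\ge2}\frac{\varepsilon^ke^{b(k-1)}}{k!}\le\varepsilon=\frac{\E Y_i}b .
$$
The sum $\sum_iY_i$ has the law of $bN_\lambda$, so Lemma \ref{trunc} gives $A_p(\rho)^p\ge b\Delta(N_\lambda)-48$. Taking the supremum over $\lambda\ge1/4$, we obtain $A_p(\rho)^p\ge\gamma_p(\ell-4)-48\ge\gamma_p\ell-60$.
\end{proof}

For Theorem \ref{main} we need one more lemma, which is the only place where the doubling condition enters. Let $f$ be convex, Lipschitz and $q$-doubling. Write $L_s=\Lip_s(f)$, and let $s'$ be the exponent conjugate to $s$. Let $g(x)$ be the subgradient of $f$ at $x$ of least Euclidean norm. The map $g$ is Borel, $|g(x)|_{s'}\le L_s$, and $g_i(x)$ is a subgradient of the $i$-th section of $f$ at $x_i$.

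\begin{lem}\label{grad}
Let $X$ have independent normalized coordinates. Let $\theta\ge0$ satisfy $\E e^{\theta f(X)}<\infty$, and let $Y$ have density proportional to $e^{\theta f}$ with respect to the law of $X$. Put
$$
I(y)=\{i:\ \theta|g_i(y)y_i|>|y_i|^p/4\}.
$$
Then, for $r\ge2$,
$$
\E\sum_{i\notin I(Y)}|g_i(Y)Y_i|^{r'}\le(2RL_r)^{r'} .
$$
\end{lem}

\begin{proof}
Fix $i$ and all coordinates except the $i$-th. Denote by $\phi(s)$ and $g_i(s)$ the resulting sections of $f$ and $g_i$, and by $\mu_i$ the law of $X_i$. The conditional law of $Y_i$ is proportional to $e^{\theta\phi}d\mu_i$.

Let $a$ be the Lipschitz constant of $\phi$ on $[-\eta,\eta]$. By convexity, $a$ equals $\phi'_-(\eta)$ or $-\phi'_+(-\eta)$. In the first case, for $s\ge2\eta$ we have $g_i(s)\ge a$ and $\phi(s)\ge\phi(\eta)+a\eta\ge\phi(0)$. In the second case, for $s\le-2\eta$ we have $g_i(s)\le-a$ and $\phi(s)\ge\phi(0)$. In both cases (\ref{near}) gives
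\begin{equation}\label{below}
\int|g_i|^{r'}e^{\theta\phi}\,d\mu_i\ge\eta\,a^{r'}e^{\theta\phi(0)} .
\end{equation}

Let $B$ be the set of $s$ with $|s|>R$ and $\theta|g_i(s)s|\le|s|^p/4$. For $s\in B$, the doubling condition applied $\lceil\log_2(2|s|/\eta)\rceil$ times gives $|g_i(s)|\le(4|s|/\eta)^qa$. Convexity gives
$$
\theta\phi(s)\le\theta\phi(0)+\theta g_i(s)s\le\theta\phi(0)+|s|^p/4 .
$$
Since $r'\le2$, it follows from (\ref{far}) and (\ref{below}) that
$$
\int_B|g_i(s)s|^{r'}e^{\theta\phi(s)}\,d\mu_i(s)\le\frac{\eta^2}8a^{r'}e^{\theta\phi(0)}\le\int|g_i|^{r'}e^{\theta\phi}\,d\mu_i .
$$
We add the part $|s|\le R$ and remove the conditioning. This yields
$$
\E\big[|g_i(Y)Y_i|^{r'};\,i\notin I(Y)\big]\le(R^{r'}+1)\E|g_i(Y)|^{r'} .
$$
It remains to sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $f$ is unconditional, multiplying the coordinates by independent random signs does not change $f(X)$. So we may assume $\E X=0$. Discard the coordinates that vanish almost surely, and let $k_i=\|X_i\|_{\psi_p}$. Replace $X_i$ by $X_i/k_i$ and $f$ by $f(k_1x_1,\dots,k_nx_n)$. The new function is $q$-doubling, and its Lipschitz constants are at most $K$ times the old ones. It therefore suffices to treat normalized coordinates, $K=1$ and nonconstant $f$.

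Fix $u>0$ and put
$$
T=16\big(RL_ru^{1/r}+L_pu^{1/p}\big),\qquad\theta=u/T .
$$
Since $u^{1-1/p}\tau\le u+\tau^p$ for $\tau\ge0$, we have
\begin{equation}\label{theta}
4\theta RL_r\le u^{1/r'}/4,\qquad\theta L_p\tau\le(u+\tau^p)/16\quad(\tau\ge0).
\end{equation}
The second inequality shows that $\E e^{2\theta|f(X)|}<\infty$, so all expectations below are finite. We shall prove that
\begin{equation}\label{laplace}
\ln\E e^{\pm\theta(f(X)-\E f(X))}\le u .
\end{equation}
Markov's inequality then gives $\Prob(|f(X)-\E f(X)|>2T)\le2e^{-u}$, which is (\ref{tail}). For $p\ge2$, (\ref{psi}) follows by taking $r=p$ and using (\ref{three}) and $\Lambda\ge\ln2$.

{\it Upper tail.} Let $Y$ and $I=I(Y)$ be as in Lemma \ref{grad}, and let $H$ be the relative entropy of the law of $Y$ with respect to that of $X$. With $\Phi=\theta(\E f(Y)-\E f(X))$ we have
$$
\ln\E e^{\theta(f(X)-\E f(X))}=\Phi-H .
$$
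Given $Y_1,\dots,Y_{i-1}$, the variable $Y_i$ has a density $h_i$ with respect to the law $\mu_i$ of $X_i$. This density is proportional to
$$
s\mapsto\int e^{\theta f(Y_1,\dots,Y_{i-1},s,x_{i+1},\dots,x_n)}\,d\mu_{i+1}(x_{i+1})\cdots d\mu_n(x_n),
$$
so it is a convex function.

We construct Marton's coupling. Let $\alpha_i=(1-1/h_i(Y_i))_+$. Given $Y$, and independently for each $i$, put $\tilde X_i=Y_i$ with probability $1-\alpha_i$. Otherwise draw $\tilde X_i$ from the probability measure proportional to $(1-h_i)_+d\mu_i$. Let $\beta_i$ be the mean of this measure. (If the measure vanishes, then $\alpha_i=0$ almost surely, and we put $\beta_i=0$.) By Lemma \ref{bary}(ii), $|\beta_i|\le2R$.

Given $(Y_j,\tilde X_j)_{j<i}$, the law of $Y_i$ is still $h_i\,d\mu_i$. Hence the conditional law of $\tilde X_i$ is $(\min\{h_i,1\}+(1-h_i)_+)d\mu_i=d\mu_i$, and $\tilde X$ has the law of $X$. Convexity of $f$ gives
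$$
\Phi\le\theta\,\E\langle g(Y),Y-\tilde X\rangle=\theta\,\E\sum_i\alpha_ig_i(Y)(Y_i-\beta_i).
$$
By Lemma \ref{bary}(i) and the chain rule for relative entropy,
$$
\E\sum_i\alpha_i^r\le\E\sum_i\alpha_i^2\le2H .
$$
Put $V=\theta\sum_{i\in I}|g_i(Y)Y_i|$. H\"older's inequality and Lemma \ref{grad} yield
\begin{align*}
\Phi&\le\E V+\theta\,\E\sum_{i\notin I}\alpha_i|g_i(Y)Y_i|+2R\theta\,\E\sum_i\alpha_i|g_i(Y)|\\
&\le\E V+4\theta RL_r(2H)^{1/r}.
\end{align*}
Let $\tau^p=\sum_{i\in I}|Y_i|^p$. The definition of $I$ gives $\tau^p\le4V$. By H\"older's inequality and (\ref{theta}),
$$
V\le\theta L_p\tau\le u/16+V/4,
$$
so $V\le u/12$. Using (\ref{theta}) once more, we obtain
$$
\Phi\le u/12+u^{1/r'}(2H)^{1/r}/4\le u/12+(u+2H)/4 .
$$
Hence $\Phi-H\le u$.

{\it Lower tail.} Suppose that $x_i-y_i=s_i(|x_i|+2R)+t_i$ with $|s_i|\le1$, and put $z_i(x)=\theta|g_i(x)|(|x_i|+2R)$. By convexity,
$$
\theta f(y)\ge\theta f(x)-\sum_iz_i(x)|s_i|-\theta L_p|t|_p .
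$$
For $z\ge0$ and $|s|\le1$ we have $z|s|-s^2/4\le\min\{z,z^2\}\le z^{r'}$. Together with (\ref{theta}), this gives
$$
Q(\theta f)(x)\ge\theta f(x)-\sum_iz_i(x)^{r'}-u/16 .
$$
Now apply Lemma \ref{grad} with $0$ in place of $\theta$; then $Y$ has the law of $X$ and $I$ is empty. With Minkowski's inequality and (\ref{theta}) we get
$$
\E\sum_iz_i(X)^{r'}\le(4\theta RL_r)^{r'}\le u/4 .
$$
Proposition \ref{infconv} applies to $F_N=\max\{\theta f,-N\}$, and $QF_N\ge Q(\theta f)$. Therefore
$$
\ln\E e^{-F_N(X)}\le-\theta\,\E f(X)+u/4+u/16 .
$$
Letting $N\to\infty$, we obtain the second half of (\ref{laplace}) by monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{classes}]
(a) The function $z\mapsto\|(z_i^{1/q})_i\|^q$ is superadditive and positively homogeneous on $[0,\infty)^n$. Hence it is concave, and so is its $q$-th root. Every section of the norm thus has the form $\phi(s)=\chi(|s|^q)$ with $\chi$ concave. As $\phi$ is even and convex,
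$$
S_i(x,t)=\phi'_-(t)=qt^{q-1}\chi'_-(t^q).
$$
Since $\chi'_-$ is nonincreasing, $S_i(x,2t)\le2^{q-1}S_i(x,t)$.

(b) Hein\"avaara \cite[Th.1.4, Cor.1.5]{Hei} proved that the real span of any two matrices, with the norm $\|\cdot\|_{\mathcal S_q}$, is isometric to a subspace of a real $L^q$-space. So every section has the form $\phi(s)=\|w+sv\|_{L^q}$ with real functions $w,v$. After rescaling $v$, it suffices to show the following: if $a$ is the Lipschitz constant of $\phi$ on $[-1,1]$, then its Lipschitz constant on $[-2,2]$ is at most $16^qa$.

If $\phi(0)\le4a$, then $\|v\|_{L^q}\le\phi(0)+\phi(1)\le9a$, and we are done. Let $\phi(0)>4a$. Then $\phi(\pm1)\le2\phi(0)$, and a supporting line at $0$ shows that $\phi\ge\phi(0)/2$ on $[-2,2]$. Put $G=\phi^q/q$ and $J(z)=|z|^{q-1}\operatorname{sgn}z$, so that
$$
G'(s)=\int_{\{v\ne0\}}|v|^qJ(w/v+s).
$$
For every real $z$,
$$
\frac{J(z+2)-J(z-2)}{J(z+1)-J(z-1)}
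=\frac{\int_{z-2}^{z+2}|y|^{q-2}dy}{\int_{z-1}^{z+1}|y|^{q-2}dy}
\le\frac{4(|z|+2)^{q-2}}{\frac12(|z|+\frac12)^{q-2}}\le\frac{4^q}2 .
$$
Let $M=\max|G'(\pm1)|\le a(2\phi(0))^{q-1}$. We obtain $G'(2)-G'(-2)\le4^qM$. Since $G'$ is monotone, $|G'|\le(4^q+1)M$ on $[-2,2]$. On this interval, therefore,
$$
|\phi'|=|G'|/\phi^{q-1}\le(4^q+1)4^{q-1}a\le16^qa.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $n=\lfloor(\kappa q^{1/p}/2)^q\rfloor$ and $b=(\ln(n/2))^{1/p}$. As $q\ge2$ and $\kappa\ge16$,
$$
n/2\ge(\kappa q^{1/p}/4)^q\ge(\sqrt\kappa\,q^{1/p})^q .
$$
Hence $b^p\ge q$ and $b^p\ge(q/p)\ln(q\kappa)\ge\Lambda^p/(2p)$. In particular, $b\ge\Lambda/2$.

Let the $X_i$ be independent and symmetric, with $|X_i|=b$ with probability $1/n$ and $|X_i|=1/\kappa$ otherwise. Then $\E e^{|X_i|^p}\le1/2+e^{1/256}<2$ and $\|X_i\|_{L^p}\ge1/\kappa$, so the assumptions hold with $K=1$. The event that no coordinate has modulus $b$ has probability $(1-1/n)^n\in[1/4,1/2]$. On this event
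$$
|X|_q=n^{1/q}/\kappa\le q^{1/p}/2\le b/2,
$$
while on its complement $|X|_q\ge b$. Hence the $L^1$-distance from $|X|_q$ to any constant is at least $b/8\ge\Lambda/16$. The same is then true of the $\psi_p$-distance.
\end{proof}

\begin{exa}
Let $X_1,\dots,X_n$ be independent and centered, with unit variances and $\|X_i\|_{\psi_2}\le K$. Let $q\ge2$ and $W=B_0+\sum_iX_iB_i$. Proposition \ref{classes}(b) and (\ref{psi}) with $p=2$ give
$$
\big\|\,\|W\|_{\mathcal S_q}-\E\|W\|_{\mathcal S_q}\big\|_{\psi_2}\le CK\sqrt{q\ln(qK)}\,\sup_{|x|_2\le1}\Big\|\sum_ix_iB_i\Big\|_{\mathcal S_q}.
$$
This is the Gaussian concentration bound, up to a factor that depends neither on $n$ nor on the size of the matrices. If the $X_i$ are the entries of $W$, the supremum equals $1$.
\end{exa}

\begin{rem}
In Theorem \ref{main} it is not enough that $f$ be a norm equivalent to a doubling one. The norm $f(x)=|x|_p+\max_i|x_i|$ is unconditional, permutation invariant and within a factor $2$ of $|x|_p$. Take the two-point variables from the last proof with $\kappa=16$ and $b=(\ln(n/2))^{1/p}$, now for arbitrary $n\ge6$. The values of $f(X)$ on the two events considered there differ by at least $b-1/16$. Thus $\E|f(X)-\E f(X)|\ge(b-1/16)/4$, which is unbounded in $n$.
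\end{rem}

\end{document}
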